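# On the Limits of NP-Hardness for Sparse PCA and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse PCA is NP-hard to approximate within some factor $1+\varepsilon$, and it is hard within every constant factor under the Small-Set Expansion Hypothesis. How much of the distance between these statements can reductions from the PCP theorem cover? We answer this exactly for *low-degree* reductions, whose intended solution is, or is close to, a bounded-degree polynomial in the satisfying assignment. Gadget, parallel repetition and long code reductions are all of this kind. We prove that:

1. Sparse PCA is NP-hard to approximate within any factor below $2$, by a low-degree reduction with linear sparsity;
2. no low-degree reduction with linear sparsity gives a factor above $2$, unless NP = RP;
3. no low-degree reduction proves the Small-Set Expansion Hypothesis, unless NP = RP; and
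4. no low-degree reduction gives any constant gap for the $2\to4$ norm, or for maximizing a form of fixed degree on the sphere, unless NP = RP.

## 1 Introduction

A sparse principal component is a direction of large variance that uses few features. For a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$ and an integer $k$, the best such direction has value

$$\mathrm{Val}_A(k)=\max_{\|x\|_2=1,\ \|x\|_0\le k}x^{\intercal}Ax .$$

Chan, Papailiopoulos and Rubinstein [CPR16] gave two worst-case hardness results for this problem. Assuming only P ≠ NP, they ruled out an unspecified factor $1+\varepsilon$. Assuming the Small-Set Expansion (SSE) Hypothesis of Raghavendra and Steurer [RS10], they ruled out all constants. One would like the second conclusion from the first assumption, either by a direct reduction or by proving the hypothesis itself.

We show that the usual methods reach the factor $2$ and stop there. To say what these methods are, let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ entries of $z$ that are largest in absolute value. Write $\|p\|_A^2=p^{\intercal}Ap$, and define the *score* of a vector $p$ by

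$$\mathrm{sc}(p)=\|Ap\|_{(k)}^2\big/\|p\|_A^2 ,$$

with $\mathrm{sc}(p)=0$ if $Ap=0$. For every $p$ and every $k$-sparse unit vector $x$,

$$\|x\|_A-2\|p-x\|_A\ \le\ \sqrt{\mathrm{sc}(p)}\ \le\ \sqrt{\mathrm{Val}_A(k)} .\tag{1}$$

Indeed, $\|Ap\|_{(k)}$ is the maximum of $x^{\intercal}Ap$ over such $x$. By Cauchy–Schwarz, $x^{\intercal}Ap$ lies between $\|p\|_A(\|p\|_A-\|p-x\|_A)$ and $\|p\|_A\|x\|_A$. Thus good sparse vectors, and vectors near them, have a good score.

Gap-3SAT$(\varepsilon_0)$ asks to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**Definition 1.1.** Consider a polynomial-time reduction that maps an instance of Gap-3SAT$(\varepsilon_0)$ to $(A,k)$ and thresholds $c>s$, with $\mathrm{Val}_A(k)\le s$ in the No case. It is *low-degree* if, for some constant $r$, it can also output the coefficients of a polynomial map $p:\{0,1\}^N\to\mathbb R^n$ of degree at most $r$ such that $\mathrm{sc}(p(W))\ge c$ for every satisfying assignment $W$. We call $p$ the *witness map*.

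The definition does not restrict how $A$ is computed or how the reduction is analyzed. A coordinate of $p$ may depend on all $N$ variables, and $r$ may depend on the gap.

Call a reduction *local* if each symbol of the intended solution depends on $O(1)$ bits of $W$. Precomposing with a local reduction keeps the degree bounded. Hence the definition also covers reductions that start from Label Cover, from Håstad's linear equations [Hås01], from 2-to-2 games [KMS18], or from Unique Games in any regime whose hardness has a local proof.

Our results are the following.

1. Every factor below $2$ is NP-hard (Theorem 2.1).
2. When $k=\Omega(n)$, a low-degree reduction with a factor above $2$ implies NP = RP (Theorem 4.1).
3. A low-degree proof of the SSE Hypothesis implies NP = RP (Theorem 5.1).
4. For forms on the sphere, the threshold is $1$ rather than $2$ (Theorem 6.1).

We do not decide whether the SSE Hypothesis is true, or whether factors above $2$ are NP-hard. Theorem 4.1 is not a 2-approximation algorithm, because it uses the witness map. It shows that a proof must do more than apply a low-degree encoding to an arbitrary gap instance.

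### 1.1 Discussion of techniques

**The factor 2.** As in [CPR16], we use the all-ones direction to reward vectors that are flat and nonnegative. We add an equally large reward for consistency with a Label Cover instance. A concentrated vector may collect the second reward without encoding a labeling, so we must stop any such vector from also being flat.

For this we read the labels through biased long codes with many different biases. An honest label produces entries of essentially the same size at every bias. A vector without an influential label produces entries of that size at only a few biases. A cheater therefore collects one reward, and an honest labeling collects two.

**Hiding the assignment.** A reduction from Gap-3SAT must work on every gap instance. We feed it instances in which the original assignment is secret-shared, so that a random satisfying assignment $W$ is generated locally from independent seeds. The low-order moments of $p(W)$ then do not depend on the secret.

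Next we keep a sparse random set of seeds, average out the others, and rescale to preserve second moments. The seeds that we keep form small connected components. Each component can be satisfied by brute force, so the thinned vector can be imitated without solving the formula.

**The cost of thinning.** Split each coordinate into a part $g$ that has no influential seed and a remainder $h$. Thinning nearly preserves the distribution of $g$. It moves the mass of $h$ onto very few coordinates. The only loss is that $g$ and $h$ stop adding coherently. If their norms are $a$ and $b$, the value $(a+b)^2$ may fall to $a^2+b^2$, which is at least half as much.

### 1.2 Related work

**Sparse PCA.** To our knowledge, the $1+\varepsilon$ of [CPR16] is the best published NP-hardness factor for PSD inputs. The larger factors surveyed in [DZ26, THZ26] rest on SSE or on average-case assumptions, as in [Mag17]. Our subspace formulation of Label Cover and its decoding come from [GRSW16, BRS17]. The biased long code is due to Dinur and Safra [DS05].

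**Small-Set Expansion.** SSE reduces to Unique Games [RS10], and the converse is known when the constraint graph is itself a small-set expander [RST12]. It is a familiar observation that gadgets create small non-expanding sets; see the discussion of known reductions in [ABS15]. Theorem 5.1 turns this observation into a theorem that assumes nothing about the structure of the output graph. NP-hardness of every constant factor for Uniform Sparsest Cut, one consequence of the hypothesis, was recently announced [OAI26]. Our results do not conflict with this, since they concern the hypothesis itself.

**Norms.** Constant-factor hardness of the $2\to4$ norm is known under the Exponential Time Hypothesis [BBH+12], through [ABD+09, HM13]. The witness there is a tensor power of order about $\sqrt N$. Bhattiprolu et al. [BGG+23] treat $p\to q$ norms when $2\notin[p,q]$. Theorem 6.1 shows that a witness of unbounded degree is necessary for the $2\to4$ norm.

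**Zero knowledge.** The instances of Section 3 combine polynomial secret sharing [Sha79] with ideas from zero-knowledge PCPs [KPT97, GOS25] and from [IKOS09]. We give the construction in full because we need its product structure. Lemma 4.2 follows the proof of the invariance principle [MOO10].

### 1.3 Organization

Section 2 proves the NP-hardness result. Section 3 constructs the secret-shared instances and the thinned vector. Sections 4, 5 and 6 apply them to Sparse PCA, to SSE, and to forms on the sphere.

## 2 NP-hardness

**Theorem 2.1.** For every $\varepsilon>0$ there is $\delta>0$ such that it is NP-hard to distinguish $\mathrm{Val}_A(\delta n)\ge2-\varepsilon$ from $\mathrm{Val}_A(\delta n)\le1+9\varepsilon$, for PSD matrices $A$. For every fixed $\varepsilon_0>0$, the reduction can be taken to be a low-degree reduction from Gap-3SAT$(\varepsilon_0)$.

### 2.1 A subspace of labelings

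A Smooth Label Cover instance consists of a regular graph $(V,E)$, a label set $[R]$, and maps $\pi_{e,v}:[R]\to[R']$ for $v\in e$. A labeling $(a_v)$ satisfies $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$.

We use the following theorem of [GRSW16], also stated in [BRS17]. For every $\zeta>0$ there is $D$ such that, for every $\nu>0$, it is NP-hard to distinguish satisfiable instances from instances of value at most $\zeta$. The label sets have constant size, and:

- every fiber of every $\pi_{e,v}$ has at most $D$ elements;
- for all $v$ and $a\ne a'$, we have $\Pr_{e\ni v}[\pi_{e,v}(a)=\pi_{e,v}(a')]\le\nu$; and
- any $\theta$ fraction of the vertices spans at least a $\theta^2/2$ fraction of the edges.

The construction is a parallel repetition of regularized Gap-3SAT. Each intended label is a restriction of the satisfying assignment to $O(1)$ variables.

Let $\mathcal V$ be the space of families $y=(y_v)_{v\in V}$, with $y_v\in\mathbb R^R$, such that

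$$\sum_{a\in\pi_{e,u}^{-1}(b)}y_u(a)=\sum_{a\in\pi_{e,v}^{-1}(b)}y_v(a)\qquad\text{for all }e=uv\text{ and }b\in[R'].$$

**Lemma 2.2** (following [BRS17]). Given $\gamma,\theta\in(0,1)$, one can choose $\zeta$ and $\nu$ so that, in the No case, every $y\in\mathcal V$ with $\mathbb E_v\|y_v\|_2^2\le1$ has $\Pr_v[\|y_v\|_\infty>\gamma]\le\theta$.

*Proof.* Suppose not. Then a $\theta/2$ fraction of the vertices are *good*, meaning that $\|y_v\|_\infty>\gamma$ and $\|y_v\|_2^2\le2/\theta$. They span at least a $\theta^2/8$ fraction of the edges.

A good vertex has at most $b_0=32D^2/(\theta\gamma^2)$ labels with $|y_v(a)|\ge\gamma/4D$. Take $\nu=\theta^2/(16b_0^2)$. Then at least a $\theta^2/16$ fraction of the edges join good vertices and have both projections injective on those labels.

On such an edge $uv$, take $a$ with $|y_u(a)|>\gamma$. The sum over its fiber exceeds $3\gamma/4$ in absolute value. The matching fiber at $v$ must therefore contain a label $a'$ with $|y_v(a')|\ge\gamma/2$.

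Give each good vertex a random label among those with $|y_v(a)|\ge\gamma/2$. There are at most $8/(\theta\gamma^2)$ of these. The expected value of this labeling is at least $\theta^4\gamma^4/1024$, and we choose $\zeta$ smaller. ∎

### 2.2 The reduction

Assume $\varepsilon<1$. Set

$$L=\lceil10/\varepsilon^2\rceil,\qquad \gamma=\varepsilon^2,\qquad \theta=\varepsilon^24^{-L},\qquad M=2^{2LR}.$$

For $j\in\{L+1,\dots,2L\}$, let $q_j=2^j$. Let $\mu_j$ be the product measure on $\{0,1\}^R$ in which each bit has mean $1/q_j$.

Each triple $(v,j,\beta)$ with $\beta\in\{0,1\}^R$ receives $Mq_j\mu_j(\beta)$ coordinates; this number is an integer. Put $k=M|V|L$, so that $k/n=L/\sum_jq_j$ is a constant.

Give $\mathbb R\oplus\mathcal V$ the norm $\|(\ell,y)\|^2=\ell^2+\mathbb E_v\|y_v\|_2^2$. Define a linear map $B:\mathbb R\oplus\mathcal V\to\mathbb R^n$ by

$$B(\ell,y)_{v,j,\beta}=\ell+Z,\qquad Z=\sum_ay_v(a)\,(\beta_a-1/q_j).$$

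The output is $A=BB^*/k$. It is a rational PSD matrix, computable in polynomial time, and

$$\mathrm{Val}_A(k)=\max_{\|u\|=1}\|Bu\|_{(k)}^2/k .$$

**Yes case.** Let $(a_v)$ be a satisfying labeling. Let $S$ consist of the coordinates with $\beta_{a_v}=1$, so that $|S|=k$. Take $\ell=1/\sqrt2$ and $y_v=e_{a_v}/\sqrt2$. On $S$, every entry of $B(\ell,y)$ is at least $(2-2^{-L})/\sqrt2$. Hence $\mathbf 1_S^{\intercal}A\mathbf 1_S/k\ge2-\varepsilon$.

Each entry of $\mathbf 1_S$ depends on one label. By (1), $p=\mathbf 1_S$ is a witness map of bounded degree.

**No case.** Fix a unit vector $(\ell,y)$, and let $\tau=(|\ell|+\varepsilon)^2\le\ell^2+3\varepsilon$. For every vector $z$ we have $\|z\|_{(k)}^2\le k\tau+\sum_i(z_i^2-\tau)_+$. Also,

$$\big((\ell+Z)^2-\tau\big)_+\le Z^2+2|Z|\,\mathbf 1[|Z|>\varepsilon].$$

Since $q_j\,\mathbb E_{\mu_j}Z^2\le\|y_v\|_2^2$, it follows that

$$\frac{\|B(\ell,y)\|_{(k)}^2}{k}\le1+3\varepsilon+2\,\mathbb E_{v,j}\,b_{v,j},\qquad b_{v,j}=q_j\,\mathbb E_{\mu_j}\big[|Z|\,\mathbf 1[|Z|>\varepsilon]\big].\tag{2}$$

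We always have $b_{v,j}\le2^L\|y_v\|_2$. By Lemma 2.2 and Cauchy–Schwarz, the vertices with $\|y_v\|_\infty>\gamma$ contribute at most $2^L\sqrt\theta=\varepsilon$ to $\mathbb E\,b_{v,j}$.

For any other vertex with $y_v\ne0$, put $\sigma_j^2=\|y_v\|_2^2/q_j$. Then $\mathbb E|Z|\le\sigma_j$ and $\mathbb EZ^4\le3\sigma_j^4+\gamma^2\sigma_j^2$. Therefore

$$b_{v,j}\le\|y_v\|_2^2\left(\min\Big\{\frac1{\sigma_j},\frac{3\sigma_j^2}{\varepsilon^3}\Big\}+\frac{\gamma^2}{\varepsilon^3}\right).$$

The $\sigma_j$ form a geometric sequence of ratio $1/\sqrt2$. Splitting it at $\sigma_j=\varepsilon$ shows that the minima sum to at most $10/\varepsilon$. So $\mathbb E_j\,b_{v,j}\le2\varepsilon\|y_v\|_2^2$. Substituting in (2) gives $\mathrm{Val}_A(k)\le1+9\varepsilon$. ∎

## 3 Gap instances that hide their assignments

Start from a 3CNF $\varphi$ with $m$ clauses, in which each clause has three distinct variables and each variable occurs in five clauses. For an absolute constant $\varepsilon_1>0$, Gap-3SAT$(\varepsilon_1)$ is NP-hard on such formulas [Fei98].

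Let $H$ be the 12-regular multigraph on the clauses that has an edge for each pair of clauses and each variable they share. A *labeling* $\alpha$ gives each clause $C$ one of its seven satisfying assignments $\alpha_C$. It is *consistent* on an edge if the two endpoints agree on that edge's variable. We regard a satisfying assignment $w$ of $\varphi$ as a labeling that is consistent on every edge.

### 3.1 Construction

Fix a constant $t\ge2$ and a prime field $\mathbb F$ with more than $100t$ elements. Let $\mathcal P_d$ be the space of polynomials in $\mathbb F[X,Y]$ of total degree at most $d$.

A *line* is a set $X=a$ or $Y=a$ with $a\ne0$. For a set $\mathcal L$ of lines, let $\Lambda_{\mathcal L}$ be the product of the corresponding factors $1-X/a$ and $1-Y/a$. It vanishes on these lines and equals $1$ at the origin.

For a polynomial $Z$ with $Z(0)=0$, write $Z=XZ'+YZ''$ by a fixed linear rule that lowers the degree. For such $Z\in\mathcal P_d$ and for $R\in\mathcal P_{d-2}$, define

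$$\mathrm{cert}(Z,R)=(Z'+YR,\ Z''-XR).$$

This is a pair $(P,Q)$ with $Z=XP+YQ$, so it certifies that $Z(0)=0$.

A *proof* for $\varphi$ consists of the following polynomials.

- For each clause, $F_1,F_2,F_3,P,Q$ with $\prod_l(F_l-\sigma_l)=XP+YQ$. Here $\sigma_l\in\{0,1\}$ is the value that satisfies the $l$-th literal.
- For each edge, $P,Q$ with $F-\tilde F=XP+YQ$. Here $F$ and $\tilde F$ are the polynomials of the shared variable in the two clauses.

We turn this into a constraint satisfaction problem. It has one symbol for each polynomial and each line, whose value is a univariate polynomial of degree at most $3t$. It has one constraint for each edge and each point of $(\mathbb F^*)^2$. This constraint reads the two lines through the point, for all 12 polynomials of the edge and its endpoints. It checks that the two lines agree at the point and that the three identities hold there.

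Finally we apply standard alphabet reduction [DR06, Din07]. For a problem of arity 24 over any fixed alphabet, it produces a 3CNF in polynomial time. The gap shrinks by an absolute factor that does not depend on the alphabet. A satisfying assignment is encoded so that each bit is a function of the symbols read by a single constraint. Call the resulting formula $\varphi_t$.

**Lemma 3.1.** There is an absolute constant $\varepsilon_0>0$ such that, for every $t$, No instances $\varphi$ give No instances $\varphi_t$ of Gap-3SAT$(\varepsilon_0)$.

*Proof.* We use the theorem of Polishchuk and Spielman [PS94]. Suppose that row and column polynomials of degree at most $d$ disagree on less than a $\xi^2$ fraction of an $h\times h$ grid, where $h>2\xi h+2d$. Then one polynomial, of degree at most $d$ in each variable, agrees with both outside a $2\xi^2$ fraction of the grid.

Call an edge *good* if less than a $10^{-4}$ fraction of its constraints fail. Apply the theorem to its 12 tables, with $d=3t$ and $\xi=10^{-2}$. The decoded polynomials satisfy the three identities on more than 99% of the grid. These identities have total degree at most $18t$, so they hold identically by the Schwartz–Zippel lemma. By the same lemma, different good edges decode a given table to the same polynomial.

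If all edges of a variable are good, its five polynomials have a common value at the origin. Set the variable to $1$ if this value is $1$, and to $0$ otherwise. Evaluating the clause identities at the origin shows that every clause with three such variables is satisfied.

In the No case, therefore, at least $\varepsilon_1m/5$ of the $6m$ edges are not good. At least a $10^{-4}\varepsilon_1/30$ fraction of the constraints fail, and alphabet reduction loses only an absolute factor. ∎

From now on, $\varepsilon_0$ denotes this constant.

We now describe random satisfying assignments. Give each clause and each edge an independent uniform *seed*.

- A clause seed consists of $F_1^0,F_2^0,F_3^0\in\mathcal P_t$ that vanish at the origin, and of $R\in\mathcal P_{3t-2}$.
- An edge seed is a polynomial $R\in\mathcal P_{t-2}$.

Given seeds $\omega$, a labeling $\alpha$, and a set $\mathcal L$ of at most $t$ lines, define polynomials $\Pi^{\alpha,\mathcal L}(\omega)$ as follows:

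$$\begin{aligned}
\text{clause }C:&\quad F_l=\alpha_{C,l}+F_l^0,\qquad (P,Q)=\mathrm{cert}\Big(\prod_l(F_l-\sigma_l),\,R\Big);\\
\text{edge}:&\quad (P,Q)=\mathrm{cert}\Big(F-\tilde F-\big(F(0)-\tilde F(0)\big)\Lambda_{\mathcal L},\,R\Big).
\end{aligned}$$

The correction term vanishes on consistent edges. So if $w$ satisfies $\varphi$, then $\Pi^{w,\mathcal L}(\omega)$ is a valid proof that does not depend on $\mathcal L$. It gives a satisfying assignment $W(\omega)$ of $\varphi_t$. For a general $\alpha$, the identities still hold on the lines of $\mathcal L$.

### 3.2 Changing the labeling

Let $p$ be a polynomial map of degree at most $r$ in the bits of $\varphi_t$. Take $t=2rq$, where $q\ge2$ is the number of moments that we will need.

A monomial $\chi$ of degree at most $r$ is determined by the restriction of the proof to a set $\mathcal L(\chi)$ of at most $2r$ lines. Let $\chi_\alpha(\omega)$ be its value on $\Pi^{\alpha,\mathcal L(\chi)}(\omega)$. It depends on at most $3r$ seeds. Define $p_\alpha$ by linearity, so that $p_w(\omega)=p(W(\omega))$.

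We use the Efron–Stein decomposition with respect to the seeds:

$$f=\sum_Sf^{=S},\qquad f^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[f\mid\omega_{S'}].$$

Its terms are orthogonal. The influence of seed $j$ is $\mathrm{Inf}_j(f)=\sum_{S\ni j}\mathbb E(f^{=S})^2$. For $p_\alpha$, only sets with $|S|\le3r$ occur.

**Lemma 3.2.** Let $T$ be a set of seeds. Let $\alpha$ and $\alpha'$ be labelings that are consistent on the edges in $T$ and that agree outside a set $K$ of clauses. Consider a product of at most $q$ coordinates of components $p_\alpha^{=S}$ with $S\subseteq T$. Its conditional expectation, given all seeds other than those of the clauses in $K$, is unchanged when $\alpha$ is replaced by $\alpha'$.

*Proof.* We begin with an algebraic fact. Suppose that $Z,\tilde Z\in\mathcal P_d$ vanish at the origin and that $\Lambda_{\mathcal L}$ divides $Z-\tilde Z$. Then there is $R_0\in\mathcal P_{d-2}$ with

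$$\mathrm{cert}(Z,R)\equiv\mathrm{cert}(\tilde Z,R+R_0)\pmod{\Lambda_{\mathcal L}}\qquad\text{for all }R.\tag{3}$$

To see this, write $Z-\tilde Z=\Lambda_{\mathcal L}U$, so that $U(0)=0$. Both $(Z'-\tilde Z',Z''-\tilde Z'')$ and $\Lambda_{\mathcal L}\cdot(U',U'')$ solve $XP+YQ=Z-\tilde Z$. Their difference therefore has the form $(YR_0,-XR_0)$, which gives (3).

By linearity, it suffices to treat components of at most $q$ monomials. Let $\mathcal L$ be the union of their sets of lines. It has size at most $t$.

First replace $\mathcal L(\chi)$ by $\mathcal L$ in the definition of each $\chi_\alpha$. This affects only inconsistent edges. On each of them, the certified polynomial changes by a multiple of $\Lambda_{\mathcal L(\chi)}$. By (3), the effect on $\chi$ is that of translating the edge's seed. These seeds are outside $T$, so the components with $S\subseteq T$ do not change. The same holds for $\alpha'$.

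Now, in each clause $C\in K$, apply

$$F_l\ \longmapsto\ F_l+(\alpha'_{C,l}-\alpha_{C,l})\Lambda_{\mathcal L}.$$

This changes the labeling to $\alpha'$ and preserves the $F_l$ on $\mathcal L$. The product $\prod_l(F_l-\sigma_l)$ changes by a multiple of $\Lambda_{\mathcal L}$, and it still vanishes at the origin. By (3), we can translate the clause's $R$ so that its certificate is also preserved on $\mathcal L$. The polynomials certified on edges do not change at all.

We have described a bijection of the seed of each clause in $K$, fixing all other seeds. It carries $\Pi^{\alpha,\mathcal L}$ to $\Pi^{\alpha',\mathcal L}$ on the lines of $\mathcal L$. A product of bijections commutes with the Efron–Stein projections and preserves the stated conditional expectation. ∎

### 3.3 Thinning

Let $J$ be a set of $O(1)$ seeds, and let $\lambda\ge10$ be a constant integer.

**Algorithm 1.**

1. Form $T$ by taking all of $J$, and each other seed independently with probability $\lambda^{-2}$.
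2. The edges in $T$ divide the clauses into connected *components*. On each component, choose a uniformly random labeling that is consistent on the edges in $T$. Call the result $\alpha$. Fail if some component has no such labeling.
3. Sample $\omega$ and return
$$p^*=\sum_S\theta_S\,p_\alpha^{=S}(\omega),\qquad\theta_S=\prod_{j\in S}\theta_j,$$
where $\theta_j=1$ for $j\in J$ and $\theta_j=\lambda\,\mathbf 1[j\in T]$ otherwise.

Each clause lies in at most $(12e)^a$ subtrees of $H$ with $a$ edges. If we ignore the edges of $J$, the component $K$ of a given clause therefore satisfies

$$\Pr[\,|K|>a\,]\le(12e/\lambda^2)^a\le3^{-a}.\tag{4}$$

So with probability $1-o(1)$ all components have size $O(\log m)$, and step 2 takes polynomial time. When we run the algorithm, we abort otherwise. In the analysis we ignore this cutoff, since it changes probabilities by $o(1)$. Step 3 takes polynomial time because each monomial involves $O(1)$ seeds of constant size.

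Suppose that $w$ satisfies $\varphi$, so that step 2 never fails. Since $\mathbb E\theta_S^2=1$, Lemma 3.2 and orthogonality give

$$\mathbb E\,p^*p^{*\intercal}=\mathbb E\,p_wp_w^{\intercal}.\tag{5}$$

We will also use hypercontractivity for functions of bounded degree on product spaces whose atoms have probability bounded below [O'D14, Chapter 10]. For such functions, every fixed $L_a$ norm is at most a constant times the $L_2$ norm, and the function is at least its mean with probability $\Omega(1)$. By Minkowski's inequality, the norm comparison extends to functions with values in a Euclidean space.

## 4 The factor 2 is optimal for low-degree reductions

**Theorem 4.1.** Let $\delta,\kappa>0$ be constants. If there is a low-degree reduction from Gap-3SAT$(\varepsilon_0)$ to Sparse PCA with $k\ge\delta n$ and $c\ge(2+\kappa)s$, then NP = RP.

Let $r$ be the degree of the witness map, take $q=2$, and apply the reduction to $\varphi_t$. We will show that, if $\varphi$ is satisfiable, then for suitable $J$ and $\lambda$ Algorithm 1 returns a vector of score above $s$ with constant probability. So fix a satisfying assignment $w$, and a small constant $\varepsilon>0$ to be chosen at the end.

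In this section, $\|z\|^2=\frac1n\sum_iz_i^2$ and $\mathrm{top}(z)=\frac1n\|z\|_{(k)}^2$. We write $\mathrm{avg}$ for an average over $i\in[n]$. The function $\sqrt{\mathrm{top}}$ is a norm, and

$$\delta\|z\|^2\le\mathrm{top}(z)\le\|z\|^2.$$

Let $y=Ap_w$ and $y^*=Ap^*$, and scale so that $\mathbb E\|y\|^2=1$.

A *part* of $y$ is a random vector $g$ with $g_i=\sum_{S\in\mathcal G_i}y_i^{=S}$, for some fixed families $\mathcal G_i$. Its thinned version is

$$g_i^*=\sum_{S\in\mathcal G_i}\theta_S\,(Ap_\alpha)_i^{=S}.$$

As in (5), thinning preserves the second moments of parts.

### 4.1 Coordinates without influential seeds

**Lemma 4.2.** There is $\tau'=\tau'(r,\varepsilon,\lambda)>0$ with the following property. Let $g$ be a part of $y$ such that $\mathbb Eg_i^2\le1/\varepsilon$ for all $i$, and $\mathrm{Inf}_j(g_i)\le\tau'$ for all $i$ and all $j\notin J$. Then

$$\mathbb E\,\mathrm{top}(g^*)\ge\mathbb E\,\mathrm{top}(g)-4\varepsilon .$$

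*Proof.* All implied constants depend only on $r$, $\varepsilon$ and $\lambda$.

*Smoothing.* We have

$$\mathrm{top}(z)=\int_0^\infty\min\big\{k/n,\ \mathrm{avg}\,\mathbf 1[z_i^2>u]\big\}\,du .$$

By hypercontractivity, there is $M=M(r,\varepsilon)$ with $\mathbb E\,\mathrm{avg}\,g_i^4\le\varepsilon M$. Choose nondecreasing smooth functions $\phi$ and $\psi$, whose first three derivatives are $O(1)$, such that

$$\mathbf 1[x>\varepsilon]\le\phi(x)\le\mathbf 1[x>0],\qquad 0\le\min\{k/n,x\}-\psi(x)\le\varepsilon/M .$$

Put $\Psi(z)=\int_0^M\psi\big(\mathrm{avg}\,\phi(z_i^2-u)\big)\,du$. Then

$$\mathrm{top}(z)-2\varepsilon-\mathrm{avg}\,z_i^4/M\ \le\ \Psi(z)\ \le\ \mathrm{top}(z).$$

It therefore suffices to show that $|\mathbb E\Psi(g)-\mathbb E\Psi(g^*)|\le\varepsilon$.

By the chain rule and Hölder's inequality, the third derivative of $\Psi$ in a direction $\Delta$ is $O(\mathrm{avg}\,|\Delta_i|^3)$. Suppose that $\Delta$ and $\Delta'$ have the same first and second moments conditionally on a random vector $b$. Taylor's theorem then gives

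$$|\mathbb E\Psi(b+\Delta)-\mathbb E\Psi(b+\Delta')|\le O\big(\mathbb E\,\mathrm{avg}(|\Delta_i|^3+|\Delta_i'|^3)\big).\tag{6}$$

*Inserting the multipliers.* Keep the labeling $w$, and insert the factors $\theta_j$ for $j\notin J$ one at a time. At step $j$, let $\Delta$ collect the current terms with $j\in S$, let $b$ collect the others, and let $\Delta'=\theta_j\Delta$. Condition on everything except $(\omega_j,\theta_j)$. Then $\Delta$ and $\Delta'$ have mean zero and the same covariance.

All multipliers $\theta_S$ are at most $\lambda^{3r}$. By hypercontractivity, the error in (6) is $O(\mathrm{avg}\,\mathrm{Inf}_j(g_i)^{3/2})$. Since $\sum_j\mathrm{Inf}_j(g_i)\le3r/\varepsilon$, the errors sum to $O(\sqrt{\tau'})$.

*Changing the labeling.* Fix $T$ and $\alpha$. Replace $w$ by $\alpha$ on one component $K$ at a time. Every intermediate labeling is consistent on the edges in $T$.

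Here we make one convention, which stays in force until Section 4.3: **on components that contain a clause or an edge of $J$, Algorithm 1 is assumed to choose $w$.** Only the other components then need to be replaced.

For such a component $K$, let $\Delta$ and $\Delta'$ collect the terms in which $S$ contains a clause of $K$, before and after the replacement. By Lemma 3.2, the remaining terms do not change, and $\Delta$ and $\Delta'$ have the same conditional first and second moments. The error in (6) is at most a constant times

$$\mathrm{avg}\Big(\sum_{C\in K}\mathrm{Inf}_C(g_i)\Big)^{3/2}\le\sqrt{\tau'|K|}\ \sum_{C\in K}\mathrm{avg}\,\mathrm{Inf}_C(g_i).$$

Sum over $K$ and average over $T$, using (4). The total is again $O(\sqrt{\tau'})$, which is at most $\varepsilon/2$ for small $\tau'$. ∎

### 4.2 Splitting off the influential seeds

**Lemma 4.3.** There are $\lambda$ and $J$, with $\lambda$ and $|J|$ bounded in terms of $r$ and $\varepsilon$, such that under the same convention

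$$\mathbb E\,\mathrm{top}(y^*)\ge\tfrac12\,\mathbb E\,\mathrm{top}(y)-10\varepsilon/\delta .$$

*Proof.* *Choosing a scale.* Let $\tau_0=1$. Given $\tau_a$, let $\lambda_a\ge10$ be the least integer with $\lambda_a^2\ge3r/(\varepsilon^2\tau_a)$. Then set $\tau_{a+1}=\min\{\tau_a/2,\ \tau'(r,\varepsilon,\lambda_a)\}$.

We have $\mathrm{avg}\sum_j\mathrm{Inf}_j(y_i)\le3r$. Hence, for some $a\le3r/\varepsilon^2$, the influences in $(\tau_{a+1},\tau_a]$ contribute at most $\varepsilon^2$ to this sum. Fix this $a$, and take $\lambda=\lambda_a$.

Call $i$ *big* if $\mathbb Ey_i^2>1/\varepsilon$. At most an $\varepsilon$ fraction of the coordinates are big. For every other $i$, let

$$J_i=\{j:\mathrm{Inf}_j(y_i)>\tau_a\},\qquad\text{so that}\quad |J_i|\le3r/(\varepsilon\tau_a).$$

Let $J$ consist of the seeds that lie in $J_i$ for more than an $\varepsilon/(3r)$ fraction of all $i$. Then $|J|\le9r^2/(\varepsilon^2\tau_a)$.

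*Three parts.* Write $y=g+h+e$ as follows. If $i$ is big, then $h_i=y_i$. Otherwise:

- $h_i$ takes the sets $S$ that meet $J_i\setminus J$;
- $e_i$ takes the remaining sets that contain a seed whose influence on $y_i$ is in $(\tau_{a+1},\tau_a]$; and
- $g_i$ takes the rest.

Lemma 4.2 applies to $g$. Also $\mathbb E\|e\|^2=\mathbb E\|e^*\|^2\le\varepsilon^2$. So removing $e$ from $y$, or $e^*$ from $y^*$, changes $\mathbb E\,\mathrm{top}$ by at most $2\varepsilon$. In particular,

$$\mathbb E\,\mathrm{top}(y)\le2\,\mathbb E\,\mathrm{top}(g)+2\,\mathbb E\|h\|^2+2\varepsilon .\tag{7}$$

*The support of $h^*$.* Say that $i$ is *hit* if it is big or if $T$ meets $J_i\setminus J$. The vector $h^*$ vanishes on all other coordinates. Let $\beta$ be the fraction of coordinates that are hit. For every $S$ with $|S|\le3r$,

$$\mathbb E[\theta_S^2\,\beta]=\mathbb E[\beta\mid S\subseteq T]\le\varepsilon+3r\cdot\frac{\varepsilon}{3r}+\frac{3r}{\varepsilon\tau_a\lambda^2}\le3\varepsilon .$$

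The three terms count the big coordinates, those hit by $S$, and those hit by the rest of $T$.

Put $z=g^*+h^*$. By Lemma 3.2 and orthogonality, $\mathbb E[\|z\|^2\mid T]\le\sum_S\theta_S^2\,\mathbb E\|y^{=S}\|^2$. Therefore $\mathbb E[\beta\|z\|^2]\le3\varepsilon$.

Consider the hit coordinates together with the $k$ coordinates on which $|g^*|$ is largest. Since $z=g^*$ off the hit coordinates, this set contributes at least $\mathrm{top}(g^*)+\|z\|^2-\|g^*\|^2$ to $\|z\|^2$. It has at most $k+\beta n$ elements. Keeping its $k$ best elements loses at most $(\beta/\delta)\|z\|^2$. Taking expectations,

$$\mathbb E\,\mathrm{top}(z)\ge\mathbb E\,\mathrm{top}(g^*)+\mathbb E\|h\|^2-3\varepsilon/\delta .$$

With Lemma 4.2, this gives

$$\mathbb E\,\mathrm{top}(y^*)\ge\mathbb E\,\mathrm{top}(g)+\mathbb E\|h\|^2-6\varepsilon-3\varepsilon/\delta .$$

Comparing with (7) proves the lemma. ∎

### 4.3 Putting it together

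*Proof of Theorem 4.1.* Every $W(\omega)$ satisfies $\varphi_t$, so $\mathrm{top}(y)\ge\frac cn\|p_w\|_A^2$ for every $\omega$. By (5), $\mathbb E\|p^*\|_A^2=\mathbb E\|p_w\|_A^2$. Lemma 4.3 now gives

$$\mathbb E\Big[\mathrm{top}(y^*)-\frac sn\|p^*\|_A^2\Big]\ge\Big(\frac12-\frac1{2+\kappa}\Big)\mathbb E\,\mathrm{top}(y)-\frac{10\varepsilon}{\delta}.$$

Since $\mathbb E\,\mathrm{top}(y)\ge\delta$, we can choose $\varepsilon=\varepsilon(\delta,\kappa)$ so that the right side is at least $\varepsilon$.

The quantity in brackets is at most $\|y^*\|^2$, and $\mathbb E\|y^*\|^4=O(1)$ by hypercontractivity. By Cauchy–Schwarz, that quantity is positive with probability at least some constant $\pi>0$. Whenever it is positive, $\mathrm{sc}(p^*)>s$.

We now remove the convention of Section 4.1. By (4), the components that meet $J$ contain $O(|J|)$ clauses in expectation. So for some constant $K_0$, they contain at most $K_0$ clauses except with probability $\pi/2$. Given such a $T$, Algorithm 1 chooses $w$ on these components with probability at least $7^{-K_0}$. It therefore succeeds with probability at least $7^{-K_0}\pi/2$ without knowing $w$.

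There are only polynomially many candidates for $(\lambda,J)$. Run Algorithm 1 a constant number of times on each, and accept if some score exceeds $s$. Satisfiable formulas are accepted with probability at least $1/2$. By Lemma 3.1 and (1), No instances are never accepted. Thus NP = RP. ∎

## 5 Small-Set Expansion

Let $G$ be the symmetric transition matrix of a regular graph, and let $\Phi(S)=1-\mathbf 1_S^{\intercal}G\mathbf 1_S/|S|$. In the formulation used in [CPR16], the problem SSE$(\eta,\delta)$ is to distinguish:

- **Yes:** some $S$ with $|S|=\delta n$ has $\Phi(S)\le\eta$;
- **No:** every nonempty $S$ with $|S|\le2\delta n$ has $\Phi(S)\ge1-\eta$.

The hypothesis says that for each $\eta>0$ this is NP-hard for some small constant $\delta$.

**Theorem 5.1.** Fix $\eta\le1/50$ and $0<\delta\le1/4$. Suppose that a polynomial-time reduction from Gap-3SAT$(\varepsilon_0)$ to SSE$(\eta,\delta)$ also outputs a polynomial map $p$ of constant degree with the following property. For every satisfying assignment $W$, some set $S$ as in the Yes case has

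$$\|p(W)-\mathbf 1_S\|_2\le\tfrac1{10}\|\mathbf 1_S\|_2 .$$

Then NP = RP.

*Proof.* Take $A=G^2$ and $k=\delta n$.

**Yes case.** For $x=\mathbf 1_S/\sqrt k$ we have $\|x\|_A=\|Gx\|_2\ge x^{\intercal}Gx\ge0.98$. Since $A\preceq I$ and scores are invariant under scaling, (1) gives $\mathrm{sc}(p(W))\ge0.78^2>0.6$.

**No case.** We use the local Cheeger inequality [NW14, Theorem 1.7]. If all sets of size at most $2k\le n/2$ have expansion at least $1-\eta$, then every principal submatrix of $G$ of that size has largest eigenvalue at most $\sqrt{1-(1-\eta)^2}$. This is at most $0.2$. These submatrices are nonnegative, so their operator norms obey the same bound.

Let $x$ be a $k$-sparse unit vector. The bound gives $\|Gx\|_{(k)}\le0.2$. So the entries of $Gx$ outside the largest $k$ have absolute value at most $0.2/\sqrt k$. Also $\|Gx\|_1\le\|x\|_1\le\sqrt k$. Hence

$$x^{\intercal}Ax=\|Gx\|_2^2\le0.04+0.2=0.24 .$$

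This is a low-degree reduction with $c/s=2.5$, and Theorem 4.1 applies. ∎

## 6 Forms on the sphere

The factor 2 in Section 4 comes from the truncation to $k$ coordinates. When the objective is a polynomial, thinning loses essentially nothing.

For a form $\mathcal T$ of degree $q$, let $\|\mathcal T\|=\max_{\|u\|_2=1}|\mathcal T(u)|$. Taking $\mathcal T(u)=\|Bu\|_q^q$ with $q$ even gives the $q$-th power of the $2\to q$ norm of $B$.

**Theorem 6.1.** Fix $q$ and $\kappa\in(0,1)$. Suppose that a polynomial-time reduction from Gap-3SAT$(\varepsilon_0)$ outputs a form $\mathcal T$ of degree $q$, a number $c>0$, and a polynomial map $p$ of constant degree, such that:

- for every satisfying $W$, we have $p(W)\ne0$ and $|\mathcal T(p(W))|\ge c\|p(W)\|_2^q$; and
- in the No case, $\|\mathcal T\|\le(1-\kappa)c$.

Then NP = RP.

*Proof.* After rescaling and squaring $\mathcal T$, we may assume that $c=1$, that $q$ is even, and that $\mathcal T\ge0$. Let $r$ be the degree of $p$, and apply the reduction to $\varphi_t$ with $t=2rq$. Suppose that $w$ satisfies $\varphi$.

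Put $m_S=\mathbb E\|p_w^{=S}\|_2^2$, and scale so that $\sum_Sm_S=1$. For a constant $\gamma$ to be chosen, let $J=\{j:\sum_{S\ni j}m_S>\gamma\}$. Then $|J|\le3r/\gamma$. For the output $p^*$ of Algorithm 1, define

$$N(\lambda)=\mathbb E\|p^*\|_2^q,\qquad D(\lambda)=\mathbb E\big[\mathcal T(p^*)-(1-\kappa)\|p^*\|_2^q\big].$$

By Lemma 3.2, we may compute both with $\alpha=w$. This defines them for all real $\lambda\ge1$.

Expand each of them as a sum over tuples $(S_1,\dots,S_q)$. A term vanishes if some seed lies in exactly one of the sets. A seed outside $J$ that lies in $b\ge2$ of the sets contributes the factor $\mathbb E\theta_j^b=\lambda^{b-2}$. So $D$ is a polynomial in $\lambda$ of degree at most $d=3rq$. At $\lambda=1$ we have $p^*=p_w$, and therefore $D(1)\ge\kappa N(1)\ge\kappa$.

Next we bound $N$. Hypercontractivity, applied conditionally on $T$, gives

$$N(\lambda)\le C\,\mathbb E\Big(\sum_S\theta_S^2m_S\Big)^{q/2}\le C\big(1+3rq^2\gamma\,\lambda^{3rq}\big),\tag{8}$$

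where $C=C(r,q)$. For the second inequality, draw $q/2$ sets independently from the distribution $(m_S)$. If they are disjoint outside $J$, the product of their $\theta_S^2$ has mean $1$. They fail to be disjoint outside $J$ with probability at most $3rq^2\gamma$, and the product never exceeds $\lambda^{3rq}$.

Let $\Gamma\ge10$ be a large integer. Choose $\gamma$ so that (8) gives $N(\lambda)\le2C$ for all $\lambda\le(d+1)\Gamma$. We claim that

$$D(\lambda)>0\quad\text{for some }\lambda\in\{10,\ \Gamma,\ 2\Gamma,\ \dots,\ (d+1)\Gamma\}.$$

Suppose not. Since $D\ge-N$, we have $|D|\le2C$ at the last $d+1$ of these points. Lagrange interpolation then bounds $|D'|$ by $C'/\Gamma$ on $[0,\Gamma]$, where $C'=C'(r,q)$. So $D(10)\ge\kappa-9C'/\Gamma$. For $\Gamma>9C'/\kappa$ this is positive, a contradiction.

Fix a $\lambda$ with $D(\lambda)>0$, and let $V=\mathcal T(p^*)-(1-\kappa)\|p^*\|_2^q$. By Lemma 3.2, $\mathbb E[V\mid T,\alpha]$ does not depend on $\alpha$. It is a polynomial of bounded degree in the indicators $\mathbf 1[j\in T]$, so it is positive with constant probability. Given $T$ and $\alpha$, the variable $V$ has bounded degree in $\omega$, so it is at least its conditional mean with constant probability. Thus $V>0$ with constant probability.

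In the No case $V$ is never positive. Trying all candidates for $(\lambda,J)$, as in Section 4.3, gives NP = RP. ∎

## References

- [ABD+09] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. *Theory of Computing*, 2009.
- [ABS15] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
- [BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
- [BGG+23] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Inapproximability of matrix $p\to q$ norms. *SIAM J. Comput.*, 2023.
- [BRS17] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- [CPR16] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950; *COLT*, 2016.
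- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [DR06] I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.
- [DS05] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 2005.
- [DZ26] A. Del Pia, D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810.
- [Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- [GOS25] T. Gur, J. O'Connor, N. Spooner. A zero-knowledge PCP theorem. *STOC*, 2025.
- [GRSW16] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- [Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- [HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 2013.
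- [IKOS09] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Zero-knowledge proofs from secure multiparty computation. *SIAM J. Comput.*, 2009.
- [KMS18] S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *FOCS*, 2018.
- [KPT97] J. Kilian, E. Petrank, G. Tardos. Probabilistically checkable proofs with zero knowledge. *STOC*, 1997.
- [Mag17] M. Magdon-Ismail. NP-hardness and inapproximability of sparse PCA. *Inform. Process. Lett.*, 2017.
- [MOO10] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
- [NW14] A. Natarajan, Y. Wu. Computational complexity of certifying restricted isometry property. *APPROX*, 2014.
- [OAI26] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
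- [PS94] A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
- [RS10] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.
- [RST12] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.
- [Sha79] A. Shamir. How to share a secret. *Comm. ACM*, 1979.
- [THZ26] R. Tang, Y. Han, A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.
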